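# SIMULTANEOUS APPROXIMATE KARUSH-KUHN-TUCKER CONDITIONS FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS: A CLASSIFICATION BY POLYHEDRAL FACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong Karush-Kuhn-Tucker (KKT) conditions can be checked one objective at a time, because multipliers can be added. We show that their sequential versions cannot, with or without complementarity, and we describe the failure exactly. Say that an approximate KKT sequence certifies the objectives whose multipliers stay at least one. For continuously differentiable problems in $n$ variables, every maximal certifiable set of objectives is a face of the cone generated by the objective gradients. Conversely, for any gradients, every nonempty family of pairwise incomparable faces arises from linear objectives and one homogeneous polynomial constraint in the same $n$ variables. Hence testing $n$ objectives at a time is always enough, and testing $n-1$ is not. For convex problems complementary sequences can always be merged, while without complementarity every pattern occurs in sufficiently many variables. For problems that are affine except for one quadratic inequality, these roles are reversed.

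**Keywords:** Multiobjective Programming, Sequential Optimality Conditions, Strong Karush-Kuhn-Tucker Conditions, Complementarity, Convex Polytopes.

**MSC:** 90C29, 90C30, 90C46, 52B12.

## 1. INTRODUCTION

Andreani *et al.* [1] studied the approximate Karush-Kuhn-Tucker (AKKT) conditions, which every local minimizer of a smooth program satisfies. Andreani *et al.* [2] strengthened them to the complementary (CAKKT) conditions. The weakest constraint qualifications under which these conditions imply KKT are described in [3].

Giorgi *et al.* [4] carried AKKT over to multiobjective problems, allowing some objective multipliers to vanish. Feng and Li [5] showed that at a local efficient solution one sequence can keep all of them at least one. This is the approximate strong KKT (ASKKT) condition, which Golestani [6] extended to nonsmooth data. Maurya and Mishra [7] added complementarity, for objectives as well as constraints, and obtained the SCAKKT conditions from the hybrid scalarization [8, 9].

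For exact multipliers, treating all objectives together gains nothing. One finds a multiplier that is positive on each objective in turn and adds the results. This is how Maurya and Mishra reach the strong KKT conditions of Maeda [10] in [7, Lemma 14]. Sequences are harder to add, since their gradients are evaluated at different points. We ask how far the reduction to single objectives extends to sequences. In particular, is SCAKKT more than the CAKKT conditions for the $p$ separate $\varepsilon$-constraint problems? We know of no earlier treatment of this question.

The sets of objectives that one sequence can certify form a simplicial complex, and merging is possible exactly when this complex is a simplex. Our main result, Theorems 7 and 9, determines all complexes that occur with prescribed objective gradients in $\mathbb R^n$. The examples need only linear objectives and one polynomial constraint. They satisfy Abadie's constraint qualification when the gradients span $\mathbb R^n$. Combined with classical facts about polytopes, the classification gives the following.

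- To verify ASKKT or SCAKKT it is enough to test $n$ objectives at a time. If $p>n$ and any $n$ gradients are independent, $\lceil n/2\rceil$ is enough. Both numbers are sharp.
- In three variables, any number of objectives can be certifiable separately while no two are certifiable together.
- A graph is such a complex in four variables exactly when it is planar. In five variables every graph is.

Complementarity can either restore merging or destroy it. With no bound on the number of variables, we prove the following.

| Data | Without complementarity | With complementarity |
|---|---|---|
| Convex | every complex | always a simplex |
| Affine except one quadratic inequality | always a simplex | every complex |
| Affine except two quadratic inequalities | every complex | every subcomplex of it |

Section 2 fixes the definitions. Section 3 proves the classification and its corollaries, and Section 4 proves the statements in the table.

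## 2. PRELIMINARIES

We use the Euclidean norm, write $\leqq$ for the componentwise order, and put $I=\{1,\dots,p\}$. Consider

$$\text{(MOP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{subject to}\quad x\in\Omega=\{x: g(x)\leqq0,\ h(x)=0\}.$$

Here $f,g,h$ take values in $\mathbb R^p,\mathbb R^m,\mathbb R^r$. They are continuously differentiable on an open convex subset of $\mathbb R^n$ that contains a given point $x^\circ\in\Omega$.

As in [7], *Abadie's constraint qualification* holds at $x^\circ$ if the tangent cone to $\Omega$ at $x^\circ$ contains every $d$ such that $\langle\nabla f_i(x^\circ),d\rangle\le0$ for all $i$, $\langle\nabla g_j(x^\circ),d\rangle\le0$ for all active $j$, and $\langle\nabla h_l(x^\circ),d\rangle=0$ for all $l$.

**Definition 1.** *A sequence $(x^k,\lambda^k,\mu^k,\tau^k)$ in $\mathbb R^n\times\mathbb R^p_+\times\mathbb R^m_+\times\mathbb R^r$ is an approximate KKT sequence at $x^\circ$ if*

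(C1) $x^k\to x^\circ$,

(C2) $\sum_i\lambda_i^k\nabla f_i(x^k)+\sum_j\mu_j^k\nabla g_j(x^k)+\sum_l\tau_l^k\nabla h_l(x^k)\to0$,

(C3) $\mu_j^k=0$ *whenever* $g_j(x^\circ)<0$.

*It is complementary if, for all $i,j,l$,*

(C4) $\lambda_i^k(f_i(x^k)-f_i(x^\circ))\to0,\quad \mu_j^kg_j(x^k)\to0,\quad \tau_l^kh_l(x^k)\to0$.

*It certifies $A\subset I$ if $\lambda_i^k\ge1$ for all $i\in A$ and all $k$.*

The vector in (C2) is called the *residual*. A *complex* on $I$ is a nonempty family of subsets of $I$ that is closed under taking subsets. Its maximal members are its *facets*. It is a *simplex* if it has only one facet.

**Definition 2.** *The complex $\Sigma^{\rm a}(x^\circ)$ consists of the sets certified by some approximate KKT sequence at $x^\circ$. The subcomplex $\Sigma^{\rm c}(x^\circ)$ consists of those certified by a complementary one. ASKKT holds if $I\in\Sigma^{\rm a}(x^\circ)$, and SCAKKT holds if $I\in\Sigma^{\rm c}(x^\circ)$.*

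**Remark 3.** Definition 3 of [7] asks only for $\lambda_i^k>0$. Read literally, it holds at every feasible point, with $x^k=x^\circ$, $\lambda_i^k=1/k$ and all other multipliers zero. The proof of [7, Theorem 4] gives $\lambda_i^k\ge w_i$ for fixed $w_i>0$. After scaling, this is the normalization used above and in [5].

**Remark 4.** Let $w\geqq0$ have support $A$, and consider the hybrid problem

$$\min\ \sum_i w_if_i(x)\quad\text{subject to}\quad x\in S=\{x\in\Omega: f(x)\leqq f(x^\circ)\}.\tag{1}$$

Its CAKKT conditions at $x^\circ$ ask for a complementary sequence with $\lambda^k\geqq w$. By scaling, they are equivalent to $A\in\Sigma^{\rm c}(x^\circ)$. For $A=\{i\}$, dividing the multipliers by $\lambda_i^k$ gives the CAKKT conditions of the $i$th $\varepsilon$-constraint problem.

Every local minimizer of a continuously differentiable program satisfies CAKKT [2, Theorem 3.3]. So both complexes contain $I$ at a local efficient solution. At other points they record which partial tests are passed.

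**Definition 5.** *A set $A\subset I$ is a face of $a_1,\dots,a_p\in\mathbb R^n$ if some $d\in\mathbb R^n$ exposes it, that is,*

$$\langle a_i,d\rangle=0\quad(i\in A),\qquad \langle a_i,d\rangle>0\quad(i\notin A).$$

These are the index sets of the faces of the cone generated by the $a_i$. The set $I$ is always a face, with $d=0$. If the $a_i$ are linearly independent, every subset of $I$ is a face.

## 3. CLASSIFICATION OF THE CERTIFIABLE SETS

We begin with a small example in which merging fails.

**Example 6.** Minimize $(x_1,x_2)$ subject to $x_1^3-x_2^3=0$, and let $x^\circ=0$. The residual is

$$(\lambda_1+3\tau x_1^2,\ \lambda_2-3\tau x_2^2).$$

The choice $x^k=(1/k,0)$, $\lambda^k=(1,0)$, $\tau^k=-k^2/3$ is a complementary sequence certifying $\{1\}$. By symmetry, $\{2\}$ is certified too. But for either sign of $\tau$, one component of the residual is at least $\min\{\lambda_1,\lambda_2\}$. So this inefficient point passes both $\varepsilon$-constraint tests and fails both ASKKT and SCAKKT.

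**Theorem 7.** *(Necessary condition) Every facet of $\Sigma^{\rm a}(x^\circ)$ or of $\Sigma^{\rm c}(x^\circ)$ is a face of the vectors $a_i=\nabla f_i(x^\circ)$.*

*Proof.* Suppose a sequence certifies a set $A$ that is not a face. By Motzkin's theorem of the alternative, there is $\alpha\in\mathbb R^p$ such that $\sum_i\alpha_ia_i=0$, $\alpha_i\ge0$ for $i\notin A$, and $\alpha_{i_0}>0$ for some $i_0\notin A$. Scale $\alpha$ so that all $|\alpha_i|\le1/2$.

Replace $\lambda^k$ by $\lambda^k+\alpha$, which is nonnegative. The residual changes by $\sum_i\alpha_i\nabla f_i(x^k)\to0$. The products in (C4) change by $\alpha_i(f_i(x^k)-f_i(x^\circ))\to0$. After all multipliers are divided by $\alpha_{i_0}$, the new sequence certifies $A\cup\{i_0\}$, and it is complementary if the old one was. Hence $A$ is not a facet. □

For the converse we need a polynomial whose negative gradient reaches the prescribed faces and no larger ones.

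**Lemma 8.** *Let $A_1,\dots,A_q$ be pairwise incomparable faces of $a_1,\dots,a_p\in\mathbb R^n$, exposed by $d_1,\dots,d_q$. Put $b_j=\sum_{i\in A_j}a_i$. There are a polynomial $G$, homogeneous of some degree $N\ge4$, and points $v_1,\dots,v_q\in\mathbb R^n$ such that*

(i) $\nabla G(v_j)=-b_j$ *for every $j$;*

(ii) $\max_j\langle\nabla G(x),d_j\rangle\ge0$ *for every $x\in\mathbb R^n$;*

(iii) *if the $a_i$ span $\mathbb R^n$, then $G\le0$ on the cone $\{x:\langle a_i,x\rangle\le0,\ i\in I\}$.*

*Proof.* Note that $\langle b_j,d_j\rangle=0$. By incomparability, $\langle b_l,d_j\rangle>0$ for $l\ne j$.

*Case $q=1$.* Take $G=-\frac14\langle b_1,x\rangle^4$. Choose $v_1$ with $\langle b_1,v_1\rangle=1$, or arbitrarily if $b_1=0$. All three properties are immediate.

*Case $q=2$.* The vectors $b_1,b_2$ are linearly independent. With $y_j=\langle b_j,x\rangle$, take $G=-\frac16(y_1^3-y_2^3)^2\le0$. Then

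$$\nabla G=-(y_1^3-y_2^3)(y_1^2b_1-y_2^2b_2).$$

Property (i) holds at points where $(y_1,y_2)$ equals $(1,0)$ and $(0,1)$. The derivative along $d_1$ is nonnegative when $y_1\ge y_2$, and the derivative along $d_2$ is nonnegative when $y_1\le y_2$. This gives (ii).

*Case $q\ge3$.* No $A_j$ equals $I$, so $\langle\sum_ia_i,d_j\rangle>0$ for all $j$. Let $z$ be the unit vector in the direction of $\sum_ia_i$, and put $t(x)=\langle z,x\rangle$. Scale the $d_j$ so that $t(d_j)=1$.

If $n\le2$, the $d_j$ would lie on a line, and one of them would be a convex combination of two others. Its face would then be contained in one of theirs. Hence $n\ge3$, and we may choose pairwise nonparallel unit vectors $v_1,\dots,v_q\in z^\perp$.

Let $\delta_j(x)$ be the distance from $x$ to the line $\mathbb Rv_j$. Write $\partial_j$ for the derivative along $d_j$, and put $N=4q-3$.

*Step 1: interpolation.* For $l\ne j$, the vectors $d_j,v_j,v_l$ are linearly independent. So there is a linear form $\ell_{jl}$ with

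$$\ell_{jl}(v_j)=1,\qquad \ell_{jl}(v_l)=\ell_{jl}(d_j)=0.$$

Define

$$L_j=\prod_{l\ne j}\ell_{jl}^4,\qquad \beta_j=b_j-\frac{\langle b_j,v_j\rangle}{N}\nabla L_j(v_j),\qquad R_j(x)=L_j(x)\langle\beta_j,x\rangle.$$

The polynomial $R_j$ is homogeneous of degree $N$. We have $\partial_jL_j=0$ and $\langle\beta_j,d_j\rangle=0$, so $\partial_jR_j=0$ identically.

Since $L_j(v_j)=1$, Euler's identity gives $\langle\nabla L_j(v_j),v_j\rangle=N-1$. Hence $\langle\beta_j,v_j\rangle=\langle b_j,v_j\rangle/N$, and

$$\nabla R_j(v_j)=\beta_j+\langle\beta_j,v_j\rangle\nabla L_j(v_j)=b_j.$$

For $l\ne j$, the polynomial $R_l$ has the factor $\ell_{lj}^4$, and $\ell_{lj}$ vanishes on $\mathbb Rv_j$. Thus $\|\nabla R_l\|=O(\delta_j^3)$ on the unit sphere, where $\delta_j\le1$. The sum $R=\sum_lR_l$ therefore satisfies, for some $C$ and all $j$,

$$\nabla R(v_j)=b_j,\qquad |\partial_jR(x)|\le C\delta_j(x)^2\quad(\|x\|=1).\tag{2}$$

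*Step 2: a monotone correction.* Let $\Pi_0$ be the orthogonal projection onto $z^\perp$. For $1\le l\le q$, let $\Pi_l$ be the orthogonal projection onto $\{z,v_l\}^\perp$. Put $\kappa=4q\max_j\|d_j\|\ge1$, and define

$$\rho_l=\kappa^2t^2+\|\Pi_lx\|^2\quad(0\le l\le q),\qquad P=\rho_0^{\,q-2}\rho_1\cdots\rho_q,\qquad H=tP.$$

Then $H$ is homogeneous of degree $N$. Both $t$ and $\rho_j$ vanish at $v_j$, so $\nabla H(v_j)=0$. Moreover,

$$t\,\partial_j\rho_l=2\kappa^2t^2+2t\langle\Pi_lx,d_j\rangle\ \ge\ -2|t|\,\|\Pi_lx\|\,\|d_j\|\ \ge\ -\frac{\|d_j\|}{\kappa}\rho_l\ \ge\ -\frac{\rho_l}{4q}.$$

The product $P$ has $2q-2$ nonnegative factors. It follows that

$$\partial_jH=P+t\,\partial_jP\ge P/2\qquad\text{for all }j.\tag{3}$$

*Step 3: conclusion.* Put $G=MH-R$ with $M>0$. Property (i) holds for every $M$.

The lines $\mathbb Rv_j$ are distinct, so there is $\gamma>0$ with $\delta_j+\delta_l\ge2\gamma$ on the unit sphere whenever $j\ne l$. Given a unit vector $x$, choose $j$ minimizing $\delta_j(x)$. Then $\delta_l(x)\ge\gamma$ for $l\ne j$. Since $\rho_0(x)\ge1$ and $\rho_l\ge\delta_l^2$, inequalities (2) and (3) give

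$$\partial_jG(x)\ge\left(\tfrac12M\gamma^{2q-2}-C\right)\delta_j(x)^2.$$

For large $M$ this is nonnegative, and homogeneity gives (ii).

Finally, suppose the $a_i$ span $\mathbb R^n$. Every unit vector in the cone of (iii) has $t<0$, and hence $H<0$. By compactness, (iii) holds for large $M$. □

**Theorem 9.** *(Sufficient condition) Let $a_1,\dots,a_p\in\mathbb R^n$, and let $\Sigma$ be a complex on $I$ whose facets are faces of these vectors. There is a homogeneous polynomial $G$ on $\mathbb R^n$ such that the problem*

$$\min\ (\langle a_1,x\rangle,\dots,\langle a_p,x\rangle)\quad\text{subject to}\quad G(x)\le0\tag{4}$$

*has $\Sigma^{\rm a}(0)=\Sigma^{\rm c}(0)=\Sigma$. If the $a_i$ span $\mathbb R^n$, Abadie's constraint qualification also holds at the origin.*

*Proof.* Apply Lemma 8 to the facets $A_1,\dots,A_q$ of $\Sigma$. Fix $j$, and take $x^k=v_j/k$ and $\mu^k=k^{N-1}$. Let $\lambda^k$ be the indicator vector of $A_j$. By (i) and homogeneity, the residual is zero. Also $\mu^kG(x^k)=G(v_j)/k\to0$ and $\lambda_i^k\langle a_i,x^k\rangle\to0$. Thus $\Sigma\subset\Sigma^{\rm c}(0)$.

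Now take any approximate KKT sequence. By (ii), along a subsequence there is a fixed $j$ with $\langle\nabla G(x^k),d_j\rangle\ge0$. Pairing the residual with $d_j$ gives

$$\sum_{i\notin A_j}\lambda_i^k\langle a_i,d_j\rangle+\mu^k\langle\nabla G(x^k),d_j\rangle\to0.\tag{5}$$

All terms are nonnegative, so $\lambda_i^k\to0$ along this subsequence for $i\notin A_j$. Every set certified by the sequence lies in $A_j$. Thus $\Sigma^{\rm a}(0)\subset\Sigma$.

Since $\nabla G(0)=0$, the linearized cone of (4) is the cone in (iii). When the $a_i$ span $\mathbb R^n$, it is contained in $\Omega$, and hence in the tangent cone. □

**Remark 10.** The phenomenon also occurs without constraints. If $G$ is made the $(p+1)$st objective of an unconstrained problem, the same proof shows that both complexes have the facets $A_j\cup\{p+1\}$.

Theorems 7 and 9 turn questions about certifiable sets into questions about polytopes. The next two corollaries use Radon's partition argument, the neighborliness of the moment curve, and Steinitz's theorem; see [11]. We need two elementary facts.

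(F1) If $\sum_i\alpha_ia_i=0$ and a face contains $\{i:\alpha_i<0\}$, then it contains the whole support of $\alpha$. To see this, pair the relation with the exposing vector.

(F2) For $a_i=(1,i,\dots,i^{n-1})$, any $n$ of the vectors are linearly independent, and every $A$ with $2|A|\le n-1$ is a face. It is exposed by the coefficient vector of $\prod_{i\in A}(s-i)^2$.

**Corollary 11.** *(Sharp size of the tests) Let $\Sigma$ be $\Sigma^{\rm a}(x^\circ)$ or $\Sigma^{\rm c}(x^\circ)$.*

(a) *If $\Sigma$ contains all sets of at most $n$ objectives, then $I\in\Sigma$.*

(b) *If $p>n$ and any $n$ objective gradients are linearly independent, then $n$ may be replaced by $\lceil n/2\rceil$.*

*For every $n$, neither number can be lowered, even for problems (4) satisfying Abadie's constraint qualification.*

*Proof.* (a) Some facet contains the indices of a basis of the span of the gradients. Its exposing vector is orthogonal to all the gradients, so the facet is $I$.

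(b) Take a nontrivial linear relation among $n+1$ gradients. All $n+1$ coefficients are nonzero. After a change of sign, at most $\lceil n/2\rceil$ of them are negative. A facet containing those indices contains all $n+1$ by (F1). It therefore equals $I$, as in (a).

For sharpness in (a), apply Theorem 9 to the standard basis, with $p=n$, and to the complex of all proper subsets of $I$. For (b), apply it to the vectors of (F2) and the complex of all sets with at most $\lceil n/2\rceil-1$ elements. □

Say that a complex *occurs in* $\mathbb R^n$ if it equals $\Sigma^{\rm a}(x^\circ)$ or $\Sigma^{\rm c}(x^\circ)$ for some problem in $n$ variables. We regard a graph on $I$ as the complex formed by its edges, its vertices and the empty set.

**Corollary 12.** *(Sharp number of variables)*

(a) *Let $k\ge1$. Every complex whose facets have at most $k$ elements occurs in $\mathbb R^{2k+1}$. If $p\ge2k+1$, the complex of all sets with at most $k$ elements does not occur in fewer variables.*

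(b) *A graph occurs in $\mathbb R^4$ if and only if it is planar.*

*Proof.* (a) The first claim follows from (F2) and Theorem 9.

For the second, suppose $n\le2k$. There is a nontrivial relation $\sum_i\alpha_ia_i=0$ among $2k+1$ gradients. Choose its sign so that at most $k$ coefficients are negative and some $\alpha_{i_0}$ is positive. Some $k$-element set contains the negative indices and omits $i_0$. This set is a facet, but by (F1) it is not a face. This contradicts Theorem 7.

(b) Let the graph be planar. If $p\le4$, use linearly independent $a_i$. Otherwise extend it to a maximal planar graph, which is 3-connected. By Steinitz's theorem, every simple 3-connected planar graph is the graph of a 3-polytope. Let $y_1,\dots,y_p$ be the vertices of this polytope, and apply Theorem 9 with $a_i=(1,y_i)$.

Conversely, suppose a graph occurs with gradients $a_i\in\mathbb R^4$. If some index lies in every facet, the graph is a star and is planar. Otherwise the sum $d$ of vectors exposing the facets satisfies $\langle a_i,d\rangle>0$ for all $i$. The points $y_i=a_i/\langle a_i,d\rangle$ then span a polytope $Y$ of dimension at most three.

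For each edge $\{i,j\}$, the segment $[y_i,y_j]$ is a face of $Y$ containing no other $y_l$. If $y_i=y_j$, then $i$ and $j$ lie in the same facets, so this edge is a connected component. Apart from such components and isolated vertices, the graph is a subgraph of the graph of $Y$. It is therefore planar. □

For $k=1$, part (a) gives a problem in three variables that needs $p$ different sequences to certify its $p$ objectives. For $k=2$, it shows that every graph occurs in five variables.

**Remark 13.** Under the SCAKKT-regularity of [7], with the sums taken over active constraints, a complementary sequence certifying $\{i\}$ yields an exact multiplier with $\lambda_i\ge1$. Exact multipliers add, so $\Sigma^{\rm c}(x^\circ)$ is then a simplex. This is the mechanism of [7, Theorem 15]. Theorem 9 shows that nothing of it survives under Abadie's constraint qualification. When the objective gradients span $\mathbb R^n$, that qualification excludes no complex at all.

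## 4. THE ROLE OF COMPLEMENTARITY

The two complexes coincide for problem (4). We now show that they can behave in opposite ways. In the proofs we omit the index $k$ where no confusion can arise.

Part (a) of the next theorem is the scalar theory of [2, Theorems 3.3 and 4.2] applied to (1); compare [7, Theorem 8]. We include the short argument.

**Theorem 14.** *(Convex problems)*

(a) *If all $f_i$ and $g_j$ are convex and all $h_l$ are affine, then $\Sigma^{\rm c}(x^\circ)$ is a simplex.*

(b) *Every complex on $I$ equals $\Sigma^{\rm a}(0)$ for a problem in $2p$ variables with linear objectives, linear equations, and one inequality constraint that is convex and analytic on a ball about the origin.*

*Proof.* (a) Let $B$ be the set of indices $i$ for which $f_i$ is constant on the set $S$ of (1). Then $x^\circ$ minimizes $\sum_{i\in B}f_i$ on $S$, so $B\in\Sigma^{\rm c}(x^\circ)$ by Remark 4.

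Conversely, suppose a complementary sequence certifies $\{i\}$. The function

$$\Lambda_k=\langle\lambda^k,f-f(x^\circ)\rangle+\langle\mu^k,g\rangle+\langle\tau^k,h\rangle$$

is convex. By (C4) and (C2), $\Lambda_k(x^k)\to0$ and $\nabla\Lambda_k(x^k)\to0$. For $x\in S$ we get

$$0\ge f_i(x)-f_i(x^\circ)\ge\Lambda_k(x)\ge\Lambda_k(x^k)+\langle\nabla\Lambda_k(x^k),x-x^k\rangle\to0.$$

Hence $i\in B$, and $B$ is the only facet.

(b) Apply Lemma 8 to the facets of the given complex $\Sigma$, taking the $a_i$ to be the standard basis of $\mathbb R^p$. For $x,y\in\mathbb R^p$, define

$$g(x,y)=\max_{\|u\|\le1}\Big\{\langle u,y\rangle-\tfrac12\|u\|^2+\langle\nabla G(u),x\rangle\Big\}.$$

This is a maximum of affine functions of $(x,y)$, so it is convex. Also $g(0,0)=0$.

For small $x$, the expression in braces is strongly concave in $u$ on the unit ball. By the implicit function theorem, its stationarity equation

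$$y-u+\nabla^2G(u)x=0$$

has an analytic solution $u(x,y)$ near the origin, with $u(0,y)=y$. This solution is the maximizer. So $g$ is analytic near the origin, with

$$\nabla_xg=\nabla G(u(x,y)),\qquad \nabla_yg=u(x,y).$$

Minimize $(x_1,\dots,x_p)$ subject to $g(x,y)\le0$ and $y=0$. The $x$-part of the residual is $\lambda+\mu\nabla G(u(x,y))$. The argument at (5) therefore gives $\Sigma^{\rm a}(0)\subset\Sigma$.

For the facet $A_j$ and large $k$, take $(x,y)=(0,v_j/k)$, $\lambda=b_j$, $\mu=k^{N-1}$ and $\tau=-\mu y$. The residual is zero, so $A_j\in\Sigma^{\rm a}(0)$. □

**Theorem 15.** *(One quadratic function)*

(a) *Suppose all functions in (MOP) are affine, except for one objective or inequality constraint that is quadratic. Then $\Sigma^{\rm a}(x^\circ)$ is a simplex.*

(b) *Every complex on $I$ equals $\Sigma^{\rm c}(0)$ for a problem in $2p+1$ variables with linear objectives, linear inequalities and one quadratic inequality. Moreover, ASKKT holds at the origin of this problem.*

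*Proof.* (a) Take two sequences, with points $x^k,\tilde x^k$. Let $\nu^k,\tilde\nu^k\ge0$ be their multipliers for the quadratic function. Add all corresponding multipliers, and use the point

$$\frac{\nu^kx^k+\tilde\nu^k\tilde x^k}{\nu^k+\tilde\nu^k},$$

or $x^k$ if the denominator vanishes. These points tend to $x^\circ$. One gradient is affine and the others are constant, so the new residual is the sum of the two old ones. Hence $\Sigma^{\rm a}(x^\circ)$ is closed under unions.

(b) Let $A_1,\dots,A_q$ be the facets. Let $b_j$ be the indicator vector of $A_j$, and put $\sigma_j(y)=\sum_{i\notin A_j}y_i$. In the variables $(x,y,t)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, minimize $(x_1,\dots,x_p)$ subject to

$$-t-\langle x,y\rangle\le0,\qquad t\pm\sigma_j(y)\le0\quad(j=1,\dots,q).$$

Denote the multipliers of these constraints by $\mu$ and $\nu_j^\pm$.

Fix $j$, and take

$$x=0,\quad t=0,\quad y=b_j/k,\quad \lambda=b_j,\quad \mu=k,\quad \nu_j^\pm=k/2,$$

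with all other multipliers zero. The residual and all products in (C4) vanish, so $A_j\in\Sigma^{\rm c}(0)$. Replacing $b_j$ by $(1,\dots,1)$ keeps the residual zero, so ASKKT holds.

Conversely, take a complementary sequence. The $x$- and $t$-parts of (C2) give

$$\lambda-\mu y\to0,\qquad \sum_j(\nu_j^++\nu_j^-)-\mu\to0.$$

By (C4), $\mu\langle x,y\rangle=\langle\lambda,x\rangle+o(1)\to0$. Complementarity for the quadratic constraint now gives $\mu t\to0$.

Pass to a subsequence on which the same multiplier $\nu_j^\pm$ is the largest of the $2q$. Then $\mu\le2q\,\nu_j^\pm+o(1)$. Complementarity for its constraint gives $\mu(t\pm\sigma_j(y))\to0$. Therefore

$$\sum_{i\notin A_j}\lambda_i=\mu\,\sigma_j(y)+o(1)\to0,$$

and every certified set lies in $A_j$. □

A second quadratic function removes the restriction in Theorem 15(a). In fact, inclusion is then the only relation between the two complexes.

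**Theorem 16.** *(Two quadratic functions) Let $\Sigma'\subset\Sigma''$ be complexes on $I$. There is a problem with linear objectives, linear equations and two quadratic inequalities such that $\Sigma^{\rm c}(0)=\Sigma'$ and $\Sigma^{\rm a}(0)=\Sigma''$.*

*Proof.* Let $A_1,\dots,A_s$ be the facets of $\Sigma'$, and let $A_{s+1},\dots,A_q$ be those of $\Sigma''$. Let $b_j$ be the indicator vector of $A_j$. In the variables $(x,y,u)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^q$, minimize $(x_1,\dots,x_p)$ subject to

$$\sum_{j>s}y_j-\sum_{j=1}^qy_j\big(\langle b_j,x\rangle+u_j\big)\le0,\qquad \sum_{j=1}^qj\,y_ju_j\le0,\qquad y_j=0\quad(j>s).$$

Fix $j$. Take $x=0$, $u=0$, $y_j=1/k$, and $y_l=0$ for $l\ne j$. Use the multipliers $\lambda=b_j$, $\mu=(k,k/j)$, and $\tau_l=-k$ for $l>s$. The residual is zero. If $j\le s$, all the functions vanish at this point, so the sequence is complementary. Thus $\Sigma'\subset\Sigma^{\rm c}(0)$ and $\Sigma''\subset\Sigma^{\rm a}(0)$.

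For any approximate KKT sequence, the $x$- and $u$-parts of (C2) give

$$\lambda-\sum_l\mu_1y_lb_l\to0,\qquad (l\mu_2-\mu_1)y_l\to0\quad(l=1,\dots,q).\tag{6}$$

If $\mu_1=0$ along a subsequence, the sequence certifies only the empty set. Otherwise, pass to a subsequence on which $\mu_2/\mu_1\to\theta\in[0,\infty]$. By (6), $\mu_1y_l\to0$ unless $l\theta=1$. There is at most one exceptional index $j$. So every certified set is empty or lies in $A_j$, and $\Sigma^{\rm a}(0)\subset\Sigma''$.

Now suppose the sequence is complementary and $j>s$. Multiplying the $y_j$-component of the residual by $y_j$ gives

$$\mu_1y_j\big(1-\langle b_j,x\rangle\big)+u_j(j\mu_2-\mu_1)y_j+\tau_jy_j\to0.$$

The last two terms tend to zero by (6) and (C4). Hence $\mu_1y_j\to0$ as well, and only the empty set is certified. Therefore $\Sigma^{\rm c}(0)\subset\Sigma'$. □

**Remark 17.** The implication from ASKKT to SCAKKT stated in [7, Remark 6] depends on the missing normalization discussed in Remark 3. With the normalization, SCAKKT implies ASKKT. By Theorem 15(b), ASKKT alone puts no restriction on $\Sigma^{\rm c}(x^\circ)$.

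## 5. CONCLUSIONS

The normalized ASKKT and SCAKKT conditions are strictly stronger than the separate sequential conditions for the individual objectives. For continuously differentiable problems with given objective gradients, the face structure of their cone is the only restriction on which objectives can share a sequence. This fixes the exact number of objectives that must be tested together in each dimension. Complementarity guarantees merging for convex problems, but it can prevent merging in the presence of a single indefinite quadratic constraint. The dimensions in Section 4 and the degree in Lemma 8 have not been optimized, and their least values remain open.
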